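\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\MS}{\mathrm{MS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{Fewer Bits, Exact Certificate:\\ Retain Sensitivity Without the Retain Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heinzler, Malihi and Sanyal proved that Gaussian noise of scale $\RS(R)\sqrt{2\ln(1.25/\delta)}/\varepsilon$ certifies $(\varepsilon,\delta)$-unlearning, where $\RS(R)$ is the retain sensitivity of the retained data $R$. Their theorem gives the unlearner the whole dataset, and they ask how much side information is really needed. We answer this question, and improve the noise and the certificate along the way. For every deterministic learner with outputs in $\R^d$ and every $s>0$, noise of scale $\RS(R)/s$ is achievable by storing about $\frac d2\log_2(1+s^2/d)\le0.73s^2$ bits per possible deletion request, plus a doubly logarithmic term for the scale itself. Under a shared public seed, the unlearned model is then \emph{identical} to the retrained one. For single deletions this is a few bits per record, in any dimension. We prove lower bounds for all $(\varepsilon,\delta)$-unlearning schemes. For single deletions, the leading term is asymptotically optimal, constant included, and the doubly logarithmic term is necessary. For any fixed number of deletions and small $\delta$, storage proportional to the number of requests is necessary even at the original noise level.
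\end{abstract}

\section{Introduction}

A model trained on a dataset $S$ may later have to forget a subset $U$, and behave as though it had been trained on the retain set $R=S\setminus U$ \cite{cao}. Certified unlearning requires the updated model to be $(\varepsilon,\delta)$-indistinguishable from a retrained one \cite{guo,sekhari}, which is usually arranged by adding Gaussian noise. Heinzler, Malihi and Sanyal \cite{hms} observed that this noise need not cover the worst case over all datasets. It only has to cover the \emph{retain sensitivity} $\RS(R)$, the largest discrepancy caused by a deletion that ends at $R$. Their main theorem certifies unlearning at noise scale $c_{\varepsilon,\delta}\RS(R)$, where $c_{\varepsilon,\delta}=\sqrt{2\ln(1.25/\delta)}/\varepsilon$.

That theorem has a strong hypothesis. Unlearning and retraining must use the same noise scale, and the scale is a function of $R$, so the unlearner is handed the entire dataset. Computation aside, such an unlearner could retrain and add no noise at all. How far the hypothesis can be weakened is left open in \cite{hms}. This is the question we study:

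\begin{center}
\emph{How much must be remembered about the data to unlearn with noise at the scale of retain sensitivity?}
\end{center}

The answer is a few bits for each of the $N=\binom{|S|}{|U|}$ possible requests. These bits also do more than fix the scale. Fresh noise can only hide the gap between the unlearned and the retrained model. A stored hint can select a draw of the noise that closes the gap, and a good draw is cheap to name when the gap is comparable to the noise scale. The table compares the two results; $\Lambda$ bounds the range of the nonzero retain sensitivities.

\begin{center}
\begin{tabular}{llll}
\toprule
 & Noise scale & Certificate & Side information\\
\midrule
\cite{hms} & $c_{\varepsilon,\delta}\,\RS(R)$ & $(\varepsilon,\delta)$ & the dataset\\
Theorem~\ref{thm:suff} & $\RS(R)/s$, any $s>0$ & exact & $O(s^2+\log\log\Lambda)$ bits per request\\
\bottomrule
\end{tabular}
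\end{center}

\noindent\textbf{Contributions.}
\begin{itemize}
\item In Theorem~\ref{thm:suff} we replace the full-information hypothesis by a table with one short entry per request. The resulting unlearning is exact, and the factor $c_{\varepsilon,\delta}$ disappears from the noise.
\item In Theorem~\ref{thm:nec} we show that each part of the storage bound is needed, for arbitrary schemes and arbitrary noise. In particular, allowing a constant $\varepsilon$ and a small $\delta$ saves nothing to first order for single deletions.
\item In Sections~\ref{sec:passive} and~\ref{sec:active} we apply the result to passive and active unlearning. The same storage supports a mean-square version of retain sensitivity, which can be smaller by a factor of order $\sqrt{|R|}$.
\end{itemize}
Our results concern noise and storage. They do not reduce computation: the table is built at training time from the retrained models.

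\subsection{Related work}

The closest work is \cite{hms}. Regehr, Kamath and Lowy \cite{rkl} obtain near-optimal excess risk from a common retain-set reference distribution, again with the full dataset stored. Benarroch, Atif and Capp\'e \cite{bac} adapt the noise to the deleted point, under a per-instance guarantee. Exact unlearning by coupling appears in \cite{ullah,ullaharora}, where the data are kept for recomputation.

The memory cost of unlearning is studied by Ghazi et al.\ \cite{ghazi} and Cherapanamjeri et al.\ \cite{space} for tasks defined by a hypothesis class. Radi\'c, Singhal and Sanyal \cite{rss} and Cheng, Shomorony and Zhao \cite{csz} prove limits on unlearning from partial information. Like \cite{space,rss}, our lower bounds recover hidden data from the answers to many requests. We know of no earlier result that attains retain-calibrated noise for a general learner without keeping the data, or that bounds the storage this takes.

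The coding tool in our upper bound is not new. It is the Poisson functional representation of Li and El Gamal \cite{lieg} with the matching lemma of Li and Anantharam \cite{lia}, part of a line of work on channel simulation \cite{harsha} that has also been used to compress private mechanisms \cite{ppr}. Making nearby vectors round to one point has been studied with side information \cite{dunkelman} and with shared randomness \cite{ilps}. One step of our lower bound is an inner-product test of the kind used in tracing attacks \cite{trace}.

\section{Retain Sensitivity with Bounded Side Information}

\subsection{Preliminaries and Background}

Datasets are finite subsets of a universe $\mathcal Z$, and $\|\cdot\|$ is the Euclidean norm on $\R^d$. As in \cite{hms}, we fix $|R|=n$ and $|U|=m$, so that $S=R\cup U$ admits $N=\binom{n+m}{m}$ requests. We are given a deterministic learner $\cA$ and a deterministic update map $\bar\cA_0$, which may use an auxiliary statistic $T_0$ such as a Hessian. Write
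\[
\mu(U,S)=\bar\cA_0(U,\cA(S),T_0(S)),\qquad \mu(R)=\mu(\emptyset,R).
\]
In the \emph{passive} case, $T_0$ is empty and $\mu(U,S)=\cA(S)$. The retain sensitivity, assumed finite, is
\[
\RS(R)=\sup_{|Z|\le m}\|\mu(Z,R\cup Z)-\mu(R)\|.
\]

\begin{definition}[Schemes and storage]
A \emph{scheme} has a random seed $\omega$, independent of the data, which contains all of its randomness and is available throughout. At training time it computes a string $M=M(S,\omega)$ from a fixed prefix-free set. On request $U$ it outputs a model $Y(U,S)$ computed from $(U,\cA(S),T_0(S),M,\omega)$ alone. Its \emph{storage} on $S$ is the expected length of $M$ in bits. The seed is not counted.
\end{definition}

\begin{definition}[Certificates]
A scheme satisfies \emph{$(\varepsilon,\delta)$-unlearning} \cite{sekhari} if for all $R,U$ and all measurable $E$,
\[
\Pr[Y(U,R\cup U)\in E]\le e^\varepsilon\Pr[Y(\emptyset,R)\in E]+\delta,
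\]
and the same holds with the two outputs exchanged. It is \emph{pathwise exact} if for every $S$, almost surely, $Y(U,S)=Y(\emptyset,S\setminus U)$ for all requests $U$.
\end{definition}

Pathwise exactness implies $(0,0)$-unlearning. The identity persists when the seed is public and the request is chosen after seeing it.

The main theorem of \cite{hms} says that if the side information is $S$ itself, then $\mu(U,S)+\mathcal N(0,c_{\varepsilon,\delta}^2\RS(R)^2I_d)$ satisfies $(\varepsilon,\delta)$-unlearning for $\varepsilon,\delta\in(0,1)$. We will use the following result in place of the Gaussian mechanism.

\begin{fact}[{\cite{lieg}; \cite[Lemma 3]{lia}}]\label{fact:poisson}
Let $\Pi$ be a Poisson process on $\R^d\times(0,\infty)$ with Lebesgue intensity. For a positive probability density $p$, the \emph{$p$-order} lists the points $(x,\tau)\in\Pi$ by increasing $\tau/p(x)$. The location $X_p$ of the first point has density $p$. If $q$ is another positive density and $K$ is the position of that point in the $q$-order, then $\E[K\mid X_p]\le1+p(X_p)/q(X_p)$.
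\end{fact}

With $\KL$ in nats, two applications of Jensen's inequality give
\begin{equation}\label{eq:rank}
\E\ln K\le\E_p\ln(1+p/q)=\KL(p\|q)+\E_p\ln(1+q/p)\le\KL(p\|q)+\ln2 .
\end{equation}

\subsection{Valid Scales}

Retain sensitivity bounds the discrepancy of every request. Our scheme only needs a bound on average over the requests.

\begin{definition}[Valid scale]
A function $\rho\ge0$ on retain sets is a \emph{valid scale} if, for every $S$ of size $n+m$,
\[
\frac1N\sum_{U}\frac{\|\mu(U,S)-\mu(S\setminus U)\|^2}{\rho(S\setminus U)^2}\le1,
\]
where $0/0=0$ and $a/0=\infty$ for $a>0$.
\end{definition}

Clearly $\RS$ is valid. So is the \emph{mean-square retain sensitivity}
\[
\MS(R)=\sup_{S\supset R,\ |S|=n+m}J(S),\qquad J(S)^2=\frac1N\sum_U\|\mu(U,S)-\mu(S\setminus U)\|^2,
\]
because $\MS(S\setminus U)\ge J(S)$ for every $U$. The quantity $J(S)^2$ is of the kind used in jackknife variance estimates \cite{efron}. Any upper bound on a valid scale is valid. If $\rho_1$ and $\rho_2$ are valid, so is $\sqrt2\min\{\rho_1,\rho_2\}$.

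\subsection{Unlearning without the Retain Set}

For $s>0$ define
\[
C_d(s)=\frac d2\log_2\Big(1+\frac{s^2}{d}\Big)\le\frac{s^2}{2\ln2}.
\]
This is the capacity of a $d$-dimensional Gaussian channel with signal norm $\RS(R)$ and noise scale $\RS(R)/s$.

\begin{theorem}[Sufficiency]\label{thm:suff}
Let $(\cA,\bar\cA_0)$ be any deterministic pair, let $\rho$ be a finite valid scale, for example $\rho=\RS$, and let $s>0$. There is a scheme with the following properties.
\begin{enumerate}
\item[(i)] It is pathwise exact.
\item[(ii)] For all $R,U$, its output has law $\mathcal N(\mu(R),\sigma(R)^2I_d)$ with $\sigma(R)\le\rho(R)/s$.
\item[(iii)] If the nonzero values $\rho(S\setminus U)$ lie in $[1/\Lambda,\Lambda]$, where $\Lambda\ge4$, then its storage on $S$ is at most
\[
N\Big(C_d(s)+O\big(\log(2+C_d(s))+\log\log\Lambda\big)\Big).
\]
\end{enumerate}
The implied constant is absolute, and the scheme need not know $\Lambda$.
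\end{theorem}

\begin{proof}
Put $C=C_d(s)$, $\eta=1/(1+C)$ and $t=s^2/d$. The seed contains the process $\Pi$ of Fact~\ref{fact:poisson} and independent uniformly random maps $h_1,h_2,\ldots$ from $\mathcal Z$ to $\{1,\dots,n+m\}$. We write integers in the Elias code \cite{elias}, which is prefix-free and spends at most $\log_2K+2\log_2(1+\log_2K)+1$ bits on $K\ge1$.

\emph{Retraining.} If $\rho(R)>0$, set
\[
j(R)=\lfloor\eta^{-1}\ln\rho(R)\rfloor,\qquad\sigma(R)=e^{\eta j(R)}/s,
\]
so that $e^{-\eta}\rho(R)/s\le\sigma(R)\le\rho(R)/s$. Let $p_R$ be the density of $\mathcal N(\mu(R),\sigma(R)^2I_d)$. The run on $R$ stores $j(R)$ and answers the empty request with $X_{p_R}$. If $\rho(R)=0$, it stores a flag and outputs $\mu(R)$. In both cases the law is as in (ii).

\emph{Training on $S$.} Store the first index $i$ for which $h_i$ is injective on $S$. Then store one entry per request $U$, in lexicographic order of the sets $h_i(U)$. Let $R=S\setminus U$. If $\rho(R)=0$, the entry is a flag. Otherwise let $q_U$ be the density of $\mathcal N(\mu(U,S),(1+t)\sigma(R)^2I_d)$. The entry is $(j(R),K_U)$, where $K_U$ is the position of $X_{p_R}$ in the $q_U$-order.

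\emph{Unlearning.} Compute $\mu(U,S)$ and locate the entry of $U$ using $h_i(U)$. On a flag, output $\mu(U,S)$, which equals $\mu(R)$ by validity. Otherwise $j(R)$ and $\mu(U,S)$ determine $q_U$; output the location of the $K_U$-th point in the $q_U$-order. This is $X_{p_R}$, which proves (i) and (ii).

\emph{Storage.} Let $v_U=\mu(U,S)-\mu(R)$. For an unflagged request, the formula for the divergence between Gaussians gives
\[
\KL(p_R\|q_U)=\frac d2\ln(1+t)+\frac{\|v_U\|^2/\sigma(R)^2-s^2}{2(1+t)}
\le\frac d2\ln(1+t)+\frac d2\,\frac{t}{1+t}\Big(\frac{e^{2\eta}\|v_U\|^2}{\rho(R)^2}-1\Big).
\]
Since $t/(1+t)\le\ln(1+t)$, the right side is nonnegative for flagged requests too. By validity, its average over all requests is at most $e^{2\eta}C\ln2$. Moreover $(e^{2\eta}-1)C\le(e^2-1)\eta C\le7$. Setting $K_U=1$ for flagged requests, \eqref{eq:rank} yields
\[
\frac1N\sum_U\E\log_2K_U\le C+8.
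\]
The bound on the Elias code length is concave and increasing in $\log_2K$, so the ranks cost at most $N(C+O(\log(2+C)))$ bits in expectation. Next, $|j(R)|\le(1+C)\ln\Lambda+1$, so each scale index costs $O(\log(2+C)+\log\log\Lambda)$ bits, including its sign and the flag. Finally, each $h_i$ is injective on $S$ with probability $(n+m)!/(n+m)^{n+m}\ge e^{-(n+m)}$. The index $i$ therefore costs $O(n+m)=O(N)$ bits in expectation.
\end{proof}

Since $c_{\varepsilon,\delta}>1/2$ for all $\varepsilon,\delta\in(0,1)$, one choice of $s$ improves on \cite{hms} for every certificate.

\begin{corollary}
Every deterministic pair has a pathwise exact scheme with Gaussian noise of scale at most $\RS(R)/2$ and storage $O(N\log\log\Lambda)$. For $m=1$ this is $O(\log\log\Lambda)$ bits per record, regardless of $d$ and of the size of a record.
\end{corollary}

\begin{remark}
For $\rho=\RS$, the bound in (iii) holds entry by entry. So for every $m$, a party who holds the data can serve a request by sending one short entry. If the whole table is longer than the dataset, one can store the dataset and produce the same output. The necessity remark of \cite{hms} assumes noise drawn independently at unlearning time. It does not apply here, because the side information selects the noise.
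\end{remark}

For the converse we take $T_0$ empty and place no restriction on the form of the output. Call a scheme \emph{$\alpha$-accurate} if
\[
\E\|Y(U,R\cup U)-\cA(R)\|\le\alpha\,\RS(R)\qquad\text{for all }R,U,
\]
where $\RS$ is the passive retain sensitivity of $\cA$. Theorem~\ref{thm:suff} gives $\alpha=\sqrt d/s$. The mechanism of \cite{hms} has $\alpha\le1+\sqrt d\,c_{\varepsilon,\delta}$.

\begin{theorem}[Necessity]\label{thm:nec}
Fix $\varepsilon\ge0$ and $0\le\delta<1/2$. Let $n\ge m+2$, $F=\binom{n-1}{m}$ and $k=2\binom{2m}{m}$. In each case below there is a learner for which every $\alpha$-accurate $(\varepsilon,\delta)$-unlearning scheme has worst-case storage $b$ as stated.
\begin{enumerate}
\item[(a)] \emph{The cost of less noise.} Let $d\ge2$ and $\alpha=\sqrt d/s$. Put $s'=s$ if $m=1$ and $s'=s/k$ otherwise. Then
\[
b\ge(1-o(1))\,(1-\delta)^3\,\frac{d-1}{d}\,F\,C_d(s'),
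\]
where $o(1)\to0$ as $s'\to\infty$, uniformly in $n,m,d,\delta$. The nonzero retain sensitivities lie in $[1,5d^{3/2}F]$.
\item[(b)] \emph{The cost of the scale.} Let $d=m=1$, $\alpha<\infty$ and $L\in\mathbb N$. Put $\pi=e^{-\varepsilon}(1-2\delta)/8$ and $\Gamma=2+\alpha/(2\pi)$. Then
\[
b\ge(n-1)(\pi\log_2L-1)-2.
\]
The nonzero retain sensitivities lie in $[1,4n\Gamma^L]$.
\item[(c)] \emph{The cost of any retain calibration.} Let $d=1$, $\alpha<\infty$ and $\gamma=e^{-2\varepsilon(k+1)}/(k+2)$. If $\delta\le\gamma/(2+2e^\varepsilon)$, then
\[
b\ge\gamma^2F/6.
\]
The learner takes values in $\{0,1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We build a learner in which each of $F$ requests removes its own hidden term. The term is the product of a value held by the deleted records and a multiplier held by the retained ones, so neither side determines it. The certificate forces the error to be nearly independent of the term. Comparing the output with the old model then reveals the direction of the term in (a) and its magnitude in (b). In (c), a chain of such comparisons joins two retain sets on which the output is forced. Whatever is revealed must have been stored. Appendix~\ref{app:nec} gives the full proof.
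\end{proof}

The two theorems match as follows. For $m=1$ and the learners of (a), the optimal storage is
\[
(1+o(1))\;n\cdot\frac d2\log_2\Big(1+\frac{s^2}{d}\Big)
\]
as $n,d,s\to\infty$ and $\delta\to0$, provided $\log\log(nd)=o(C_d(s))$. This holds for every fixed $\varepsilon$, and a pathwise exact scheme attains it. By (b), the term $n\log\log\Lambda$ is needed as $\Lambda\to\infty$, whatever fixed multiple of $\RS$ is tolerated. For fixed $m$ we have $F=\Theta(N)$, so for small $\delta$ the optimal storage in (c) is $\Theta(N)$. Thus the original noise level $c_{\varepsilon,\delta}\RS$ already needs, up to a constant factor, the storage that buys exact unlearning at noise $\RS/2$.

\section{Passive Unlearning}\label{sec:passive}

With $\rho=\RS$, Theorem~\ref{thm:suff} applies to every finite sensitivity bound in \cite{hms}. Here we take $m=1$ and show that the scale $\MS$ reduces the noise further. The reason is that $\RS$ is set by the worst record that could have been deleted, whereas in $\MS$ that record is one term in an average of $n+1$.

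\subsection{Mean}

The mean is easy to update directly, but it separates the two scales cleanly.

\begin{example}
Let $\mathcal Z$ be the unit ball and let $\cA$ be the mean. Write $\operatorname{Var}(R)=\frac1n\sum_{u\in R}\|u-\cA(R)\|^2$. For $S=R\cup\{z\}$ and $u\in S$ we have $\cA(S)-\cA(S\setminus\{u\})=(u-\cA(S))/n$. Also $\operatorname{Var}(S)\le\operatorname{Var}(R)+4/n$. Hence
\[
\MS(R)\le\frac1n\sqrt{\operatorname{Var}(R)+\frac4n},\qquad\text{whereas}\qquad\RS(R)=\sup_z\frac{\|z-\cA(R)\|}{n+1}\ge\frac1{n+1}.
\]
When $\operatorname{Var}(R)\le1/n$, the ratio $\RS(R)/\MS(R)$ is $\Omega(\sqrt n)$.
\end{example}

\subsection{Empirical Risk Minimiser (ERM)}

Let $f(\cdot,z)$ be convex, twice differentiable, $L$-Lipschitz and $\beta$-smooth on a closed convex domain. Suppose that the empirical risk on $R$ is $\lambda_R$-strongly convex, where $\lambda_R>0$ is the best such constant, and let $w_R$ be its minimiser. The ERM stability lemma of \cite{hms} states that
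\begin{equation}\label{eq:stab}
\|w_{R\cup\{z\}}-w_R\|\le\frac{\|\nabla f(w_{R\cup\{z\}},z)\|}{n\lambda_R}\le\frac L{n\lambda_R}.
\end{equation}

\begin{lemma}
Let $g_R^2=\frac1n\sum_{u\in R}\|\nabla f(w_R,u)\|^2$. If $\lambda_R\ge2\beta/n$, then
\[
\MS(R)\le\frac2{n\lambda_R}\Big(g_R+\frac L{\sqrt n}+\frac{\beta L}{n\lambda_R}\Big).
\]
\end{lemma}

\begin{proof}
Let $S=R\cup\{z\}$ and $u\in S$. Exchanging one record lowers the curvature by at most $\beta/n$, so $\lambda_{S\setminus\{u\}}\ge\lambda_R/2$. By \eqref{eq:stab}, $\|w_S-w_{S\setminus\{u\}}\|\le2\|\nabla f(w_S,u)\|/(n\lambda_R)$. For $u=z$ the gradient has norm at most $L$. For $u\in R$, smoothness and \eqref{eq:stab} bound it by $\|\nabla f(w_R,u)\|+\beta L/(n\lambda_R)$. Take the root mean square over $u\in S$ and apply Minkowski's inequality.
\end{proof}

Take $\rho=\sqrt2\min\{\RS,\MS\}$ in Theorem~\ref{thm:suff}. The Lipschitz constant in the noise $c_{\varepsilon,\delta}L/(n\lambda_R)$ of \cite{hms} is then replaced, up to a constant and lower-order terms, by the typical gradient norm $g_R$ on the retained data.

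\section{Active Unlearning Algorithms}\label{sec:active}

Theorem~\ref{thm:suff} can be placed on top of any update map. Consider the Newton step of \cite{sekhari}, where $T_0(S)$ is the Hessian of the empirical risk at $w_S$. Suppose that the minimisers are stationary points and that the Hessian of the loss is $L_2$-Lipschitz. It is shown in \cite{hms} that $\RS(R)\le m^2L^2L_2/(2n^2\lambda_R^3)$. The update needs only $w_S$, the Hessian and $U$; the algorithm in \cite{hms} keeps $R$ in order to compute $\lambda_R$. Using this bound as $\rho$ gives the following.

\begin{corollary}
For $m=1$ and any $s\ge1$, the Newton step can be made pathwise exact with noise scale at most $L^2L_2/(2sn^2\lambda_R^3)$. The scheme keeps the model, the Hessian and $O(n(s^2+\log\log\Lambda))$ further bits in expectation.
\end{corollary}

Descent-to-Delete \cite{neel} reads $R$ during its gradient steps, so for that update map there is no storage to save.

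\section{Discussion and Conclusion}

Calibration to retain sensitivity does not require the retain set. It requires a short hint per request, and the same hint removes both the slack $(\varepsilon,\delta)$ and the factor $c_{\varepsilon,\delta}$. For single deletions, the trade-off between bits and noise is given to first order by the capacity of a Gaussian channel.

The scheme has real costs. Building the table uses $N$ retrained models, and the seed is an idealised infinite random object for which we give no efficient implementation. The table is smaller than the data only when $m$ is small or records are large. Theorem~\ref{thm:nec}(c) shows that, for fixed $m$, this cannot be avoided in general. As in \cite{hms}, we treat one batch of deletions and certify the output only, not the stored state.

Two questions remain on the lower bounds. For $m\ge2$ our constants deteriorate quickly with $m$, and we have not shown that every request must pay the $\log\log\Lambda$ term.

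\appendix
\section{Appendix: Proof of Theorem~\ref{thm:nec}}\label{app:nec}

Entropies and mutual informations are in nats.

\subsection{The hard learners}

Call $1,\dots,n-1$ \emph{slots}, and call the $F$ sets of $m$ slots \emph{blocks}. Each block $V$ has a unit vector $x_V\in\R^d$ and a $d\times d$ multiplier $a_V$, and contributes the term $\Delta_V=a_Vx_V$. The multipliers are orthogonal matrices in (a), numbers in $\{\Gamma,\dots,\Gamma^L\}$ in (b), and signs in (c). Let $B\ge1$ be the largest operator norm allowed for a multiplier.

The \emph{key} is $\kappa=(z,(a_V)_V)$, where $z$ is an offset. In (a) and (b), $z\in[-H,H]^d$ with $H=dFB$. In (c), $z$ is an integer. The universe $\mathcal Z$ consists of all records of two kinds:
\begin{itemize}
\item slot records $(i,(x_V)_{V\ni i})$, for a slot $i$;
\item key records $(j,\kappa)$, for $j=1,\dots,m+1$.
\end{itemize}
A choice of $x=(x_V)_V$ and $\kappa$ defines a \emph{complete set} $S$ of $n+m$ records, one for each slot and each $j$. Let $U_V$ be its records in the slots of $V$. We call $R_V=S\setminus U_V$ a \emph{core set}. It determines $V$, $\kappa$ and every $x_{V'}$ with $V'\ne V$, but not $x_V$.

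Define $\cA_0$ on sets of at most $n+m$ records. On complete and core sets, put
\[
\cA_0(S)=z+\sum_{V'}\Delta_{V'},\qquad\cA_0(R_V)=z+\sum_{V'\ne V}\Delta_{V'}.
\]
Any other set that contains a core set takes the value of one of its core subsets. All remaining sets take a fixed value, which is $0$ in (c) and a vector of norm $\sqrt dH+FB+1$ in (a) and (b).

\begin{lemma}\label{lem:core}
Under $\cA_0$, every core set has retain sensitivity between $1$ and $kB$.
\end{lemma}

\begin{proof}
A complete superset of $R_V$ changes the value by $\|\Delta_V\|\in[1,B]$. For the other supersets, it suffices to compare two core sets $R_V$ and $R'$ that lie in one set of at most $n+m$ records. Then $|R_V\setminus R'|\le m$. So the two sets share a key record, and hence the key. They also share a record in all but at most $2m$ slots, the exceptions being $V$ and the slots of $R_V\setminus R'$. A block that contains a shared slot contributes the same term to both values. At most $\binom{2m}{m}$ blocks remain, and each changes the value by at most $2B$.
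\end{proof}

For $m=1$ we refine the definition in (a) and (b). Blocks are now single slots. Adding one record to a core set $R_i$ has three possible outcomes.
\begin{itemize}
\item A record in slot $i$ gives a complete set.
\item A key record gives a set whose only core subset is $R_i$.
\item A new record in a slot $j\ne i$ gives a set with exactly two core subsets, which differ only in $x_j$.
\end{itemize}
Only the last case involves a choice. In (a) we assign the midpoint of the two values, which is within distance $1$ of each. Every core set then has $\RS=1$. In (b) we have $x_j\in\{\pm1\}$, and we call $R_i$ \emph{even} if $\prod_{j\ne i}x_j=1$. Exactly one of the two core subsets is even, and we assign its value. Every even core set then has $\RS(R_i)=a_i$.

In (a) and (b) the learner is $\cA=\cA_0$. A set of size $n$ that is not a core set takes the fixed value, which is at distance between $1$ and $2(\sqrt dH+FB)+1$ from every other value. With Lemma~\ref{lem:core}, this gives the ranges of retain sensitivity stated in the theorem. In (c) the learner is $\cA=\mathbf 1[\cA_0>0]$.

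\subsection{The information budget}

We draw a complete set $S$ at random. The $x_V$ are uniform on the unit sphere. The $a_V$ are Haar distributed in (a), and uniform on their finite ranges in (b) and (c). In (a) and (b), $z$ is uniform on its cube. All these choices are independent. The offset in (c) is specified later.

Let $\theta_V=\Delta_V$ in (a) and (c), and let $\theta_V=a_V$ in (b). In each case the $\theta_V$ are mutually independent and jointly independent of $(x,\omega)$. Every output $Y(U_V,S)$ is a function of the \emph{view} $\mathcal V=(x,\omega,\cA(S),M)$. By independence and the chain rule,
\begin{equation}\label{eq:budget}
\sum_VI(\theta_V;\mathcal V)\le I(\theta;\mathcal V)\le I(\theta;\cA(S)\mid x)+b\ln2,
\end{equation}
since a prefix-free string of expected length at most $b$ has entropy at most $b\ln2$.

In (a) and (b), given $(x,\theta)$, the model $\cA(S)$ is uniform on a cube of side $2H$. It always lies in a fixed cube of side $2H+2FB$. Comparing differential entropies gives
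\begin{equation}\label{eq:mask}
I(\theta;\cA(S)\mid x)\le d\ln(1+FB/H)\le1.
\end{equation}

\subsection{Proof of (a)}

Fix a block $V$ and write
\[
R=R_V,\qquad v=\Delta_V,\qquad\xi=Y(U_V,S)-\cA(R).
\]
Then $\cA(S)-Y(U_V,S)=v-\xi$, so $v-\xi$ is a function of the view. Put $r=\sqrt d/s'$ and $\tau=(s')^{1/3}$, and assume that $s'$ is large. Accuracy and the bounds on $\RS(R)$ give $\E\|\xi\|\le r$.

\emph{The error is nearly orthogonal to $v$.} The vector $v$ is uniform on the sphere and independent of $R$, because $R$ does not contain $x_V$. Let $\xi_0=Y(\emptyset,R)-\cA(R)$, computed with a fresh seed. It is independent of $v$, so Chebyshev's inequality gives
\[
\Pr\big[|\langle v,\xi_0\rangle|>\tau\|\xi_0\|/\sqrt d\big]\le\tau^{-2}.
\]
Apply the certificate for each fixed $(R,v)$ and average. The same event for $\xi$ has probability at most $e^\varepsilon\tau^{-2}+\delta$. By Markov's inequality, $\Pr[\|\xi\|>\tau r]\le1/\tau$. Since $\tau^2r/\sqrt d=1/\tau$, the event $G=\{|\langle v,\xi\rangle|\le1/\tau\}$ has probability
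\[
p\ge1-\delta-e^\varepsilon\tau^{-2}-\tau^{-1}=(1-o(1))(1-\delta).
\]

\emph{Hence $v-\xi$ makes a small angle with $v$.} Let $\phi$ be the angle between the lines through $v$ and $v-\xi$, with $\phi=\pi/2$ a right angle if $v-\xi=0$. Set $Z=\frac{d-1}{2}\ln(1/\sin^2\phi)\ge0$ and $c=1-1/\tau$. On $G$, the component of $v-\xi$ along $v$ is at least $c$, and the orthogonal component has norm at most $\|\xi\|$. So $Z\ge\frac{d-1}2\ln(1+c^2/\|\xi\|^2)$ on $G$.

The map $u\mapsto\ln(1+c^2/u^2)$ is convex and decreasing, and $\E[\|\xi\|\mid G]\le r/p$. By Jensen's inequality,
\[
\E Z\ge p\,\frac{d-1}2\ln\Big(1+\frac{c^2p^2}{r^2}\Big)\ge p^3c^2\,\frac{d-1}2\ln\Big(1+\frac{(s')^2}d\Big)=:\zeta.
\]
The last step uses $\ln(1+\lambda u)\ge\lambda\ln(1+u)$ for $\lambda\in[0,1]$. Note that $\zeta\to\infty$ as $s'\to\infty$, uniformly in $d\ge2$, because $d\ln(1+(s')^2/d)$ increases with $d$.

\emph{A small angle costs information.} For a uniform unit vector and an independent line, $\sin^2\phi$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. Its density relative to $\mathrm{Beta}(\frac{d-1}2,1)$ is increasing, so $\Pr[\sin^2\phi\le u]\le u^{(d-1)/2}$. Thus, under the product of the marginal laws of $v$ and $v-\xi$, the variable $Z$ is dominated by a standard exponential, and $\E e^{\lambda Z}\le1/(1-\lambda)$ for $\lambda\in[0,1)$. The Donsker--Varadhan inequality with $\lambda=1-1/\zeta$ gives
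\[
I(v;\mathcal V)\ge I(v;v-\xi)\ge\lambda\zeta+\ln(1-\lambda)=\zeta-1-\ln\zeta .
\]
Summing over blocks, \eqref{eq:budget} and \eqref{eq:mask} give $b\ln2\ge F(\zeta-1-\ln\zeta)-1=(1-o(1))F\zeta$. This proves (a).\qed

\subsection{Proof of (b)}

Here $\pi$ is the constant from the statement. Fix a slot $i$ and write $Y=Y(U_i,S)$. The core set $R=R_i$ is even with probability $1/2$. Condition on an even $R$, so that $\RS(R)=a_i$. The two completions of $R$ are equally likely, and their models are $W_\pm=\cA(R)\pm a_i$.

The open intervals $E_\pm$ of radius $a_i$ around $W_\pm$ are disjoint. If $Q$ is the law of $Y(\emptyset,R)$, then $Q(E_+^c)+Q(E_-^c)\ge1$. Applying the certificate to both completions,
\[
\Pr\big[|Y-\cA(S)|\ge a_i\big]\ge\frac12\sum_\pm e^{-\varepsilon}\big(Q(E_\pm^c)-\delta\big)\ge e^{-\varepsilon}\Big(\frac12-\delta\Big)=4\pi .
\]
By accuracy and Markov's inequality, $\Pr[|Y-\cA(R)|>\alpha a_i/(2\pi)]\le2\pi$. So with conditional probability at least $2\pi$,
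\[
a_i\le|Y-\cA(S)|\le\Big(1+\frac\alpha{2\pi}\Big)a_i<\Gamma a_i .
\]
On this event, rounding $|Y-\cA(S)|$ down to a power of $\Gamma$ gives $a_i$. Removing the conditioning, a function of the view equals $a_i$ with probability at least $\pi$. Fano's inequality gives $I(a_i;\mathcal V)\ge\pi\ln L-\ln2$. Summing over the $n-1$ slots and using \eqref{eq:budget} and \eqref{eq:mask} proves (b).\qed

\subsection{Proof of (c)}

For an even integer $w$, let $\mathcal D_w$ be the law of $S$ when $z=w-\sum_V\Delta_V$. Under $\mathcal D_w$ we have $\cA_0(S)=w$ and $\cA_0(R_V)=w-\Delta_V$. Define
\[
p_w^\pm=\frac1F\sum_V\Pr_{\mathcal D_w}\big[Y(U_V,S)>\tfrac12\,\big|\,\Delta_V=\pm1\big].
\]

\emph{The endpoints are forced.} By Lemma~\ref{lem:core}, if $|\cA_0(R_V)|>k$, then adding $m$ records cannot change the sign of $\cA_0$. So $\RS(R_V)=0$ under $\cA$, and accuracy forces $Y(U_V,S)=\cA(R_V)$ almost surely. Hence $p^-_{-k-2}=0$ and $p^-_{k+2}=1$.

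\emph{The certificate links neighbouring levels.} The law of $R_V$ under $\mathcal D_w$ given $\Delta_V=-1$ equals its law under $\mathcal D_{w+2}$ given $\Delta_V=1$. In both, the multipliers and the $x_{V'}$ with $V'\ne V$ are uniform, and $z$ is determined by $\cA_0(R_V)=w+1$. Comparing both outputs with retraining on $R_V$ gives
\[
p^+_{w+2}\le e^{2\varepsilon}p^-_w+(1+e^\varepsilon)\delta .
\]

\emph{Storage limits the gap within a level.} Under $\mathcal D_w$ the model $\cA(S)$ is constant, so \eqref{eq:budget} gives $\sum_VI(\Delta_V;\mathcal V)\le b\ln2$. By Pinsker's inequality, the two conditional probabilities for block $V$ differ by at most $\sqrt{2I(\Delta_V;\mathcal V)}$. By Cauchy--Schwarz,
\[
p_w^-\le p_w^++\sqrt{2b\ln2/F}.
\]

Together these give $p^-_{w+2}\le e^{2\varepsilon}p^-_w+\chi$, where $\chi=(1+e^\varepsilon)\delta+\sqrt{2b\ln2/F}$. Iterating over the $k+2$ steps from $w=-k-2$ to $w=k+2$ yields
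\[
1\le(k+2)e^{2\varepsilon(k+1)}\chi,
\]
that is, $\chi\ge\gamma$. Since $(1+e^\varepsilon)\delta\le\gamma/2$, we conclude that $b\ge\gamma^2F/(8\ln2)\ge\gamma^2F/6$.\qed

\end{document}
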